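# Online Learning with Punctured Recall: A Sharp Threshold in the Number of Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that remembers its last $M$ reward vectors can guarantee per-round regret $O(\sqrt{(\log d)/M})$ with $d$ actions (Schneider and Vodrahalli, 2024). We ask how much of this guarantee survives when the learner reads only part of its window. Suppose it reads a fixed set of lags, containing each of $1,\dots,M$ independently with probability $p$. For every constant $p\in(0,1)$, we show that the minimax regret has a sharp threshold at
$$d=M^{(1/2+o(1))\log_{1/p}M}.$$
Above the threshold, every algorithm has per-round regret $1-o(1)$, even when one action is always rewarded. Below it, we construct a stationary algorithm with regret $M^{-\Omega(1)}$. Deleting a random 1% of the lags therefore reduces the number of actions a learner can handle from exponential to quasi-polynomial in $M$.

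## 1 Introduction

A central feature of learning with experts is that regret grows only logarithmically with the number of actions. Schneider and Vodrahalli (2024) showed that this remains true under *bounded recall*, where each decision is a function of the last $M$ rewards. Their stationary algorithm, AverageRestart, has the optimal per-round regret $O(\sqrt{(\log d)/M})$. They also showed that a learner cannot afford to forget the order of those rewards.

We study whether it can afford to forget some of the rewards themselves. A *mask* is a set $S\subseteq[M]$ of lags, and a masked learner chooses its action in round $t$ from the rewards $r_{t-s}$ with $s\in S$. There are two reasons to consider such learners.

- **Robustness.** Restart algorithms rely on long sequences of rounds that all see their predecessors. A few scattered holes in the window destroy these sequences. It is not clear whether this is a weakness of the algorithms or of the model.
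- **Sparse attention.** Sequence models often read a prescribed part of their context, which may be chosen at random (Beltagy et al., 2020; Zaheer et al., 2020). A mask is the simplest time-invariant version of this constraint.

Special masks are easy to understand. Keeping the most recent half of the window costs only a constant factor. Keeping only the odd lags forces constant regret, since the adversary can put all rewards on even rounds. We determine what happens for a typical mask. Keep each lag with probability $p$, and put
$$D=\exp\left(\frac{\log^2M}{2\log(1/p)}\right).$$
For every $\alpha\in(0,1)$, the following hold with probability $1-o(1)$ over the mask.

- **If $d\ge D^{1+\alpha}$, learning fails completely** (Theorem 3.1). For every algorithm there is an instance on which one action earns $1$ per round and the algorithm earns at most $1/\log M$.
- **If $d\le D^{1-\alpha}$, the regret is polynomially small** (Theorem 4.1). A stationary algorithm guarantees regret $M^{-\Omega(\alpha^2)}$.

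Thus the window length needed for a fixed regret target grows from $\Theta(\log d)$ to
$$\exp\Big((1+o(1))\sqrt{2\log(1/p)\log d}\Big).$$

Both results concern *decoys*: actions that look good on the rounds visible from $t$ and then fail in round $t$. Other rounds can detect such a decoy and profit from it. To prevent this, the adversary needs decoys for the decoys, and so on. The lower bound builds the whole hierarchy, which takes $D^{1+o(1)}$ actions. The algorithm exploits the level at which an adversary with fewer actions must stop.

**Related work.** Masks are time-invariant instances of the temporal feedback graphs of Gatmiry and Schneider (2024). Their algorithm runs Hedge along *orders*, sets of rounds in which each round sees all the earlier ones. If every order has size at most $j$, its per-round guarantee is no better than order $\sqrt{(\log d)/j}$. By Lemma 3.3, on a random mask this is at best inverse polylogarithmic in $M$, and it is vacuous for $d=D^{\Omega(1)}$.

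Li and Li (2026) construct graphs that are learnable with two experts although the order-based algorithm fails on them. Their study of two-expert regret also treats random acyclic graphs. To our knowledge, no earlier work determines how many actions a random mask, or a random feedback graph, can support. Appendix A discusses further work and the sources of our tools.

## 2 Model and Preliminaries

In each round $t\in[T]$, the learner plays a distribution $x_t$ on $[d]$ and earns $\langle x_t,r_t\rangle$, where $r_t\in[0,1]^d$. We set $r_t=0$ for $t\notin[T]$. The per-round regret of an algorithm $\mathcal A$ is
$$\mathsf{Reg}(\mathcal A;\mathbf r)=\frac1T\Big(\max_i\sum_t r_{t,i}-\sum_t\langle x_t,r_t\rangle\Big).$$

**Definition 2.1 (Masked recall).** For $S\subseteq[M]$, an algorithm is *$S$-recall* if $x_t=f_t\big((r_{t-s})_{s\in S}\big)$ for some functions $f_t$. It is *stationary* if $f_t$ does not depend on $t$.

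The case $S=[M]$ is $M$-bounded recall. The mask is part of the description of the algorithm, so the worst-case instance may depend on it.

A *$p$-random mask* contains each element of $[M]$ independently with probability $p$. We fix $p,\alpha\in(0,1)$ and let $M\to\infty$. Implied constants may depend on $p$ and $\alpha$. We write $\Lambda=\log_{1/p}M$, so that $D=M^{\Lambda/2}$. We omit braces around singletons.

**Definition 2.2 (Orders).** A finite set $C\subset\mathbb Z$ is an *order* if $u-v\in S$ whenever $u,v\in C$ and $u>v$. Let $c_j(S)$ be the number of orders of size $j$ with least element $0$.

**Definition 2.3 (Spread sets).** A random set $J$ is *$\rho$-spread over $K$* if it always contains $K$, and $\Pr[U\subseteq J]\le\rho^{|U|}$ for every set $U$ disjoint from $K$.

## 3 Masked learners with many actions have high regret

**Theorem 3.1 (Lower bound).** *With probability $1-o(1)$, a $p$-random mask $S$ has the following property. For every $d\ge D^{1+\alpha}$, every $T\ge1$ and every $S$-recall algorithm $\mathcal A$, there is a binary instance with an always-rewarded action on which*
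$$\mathsf{Reg}(\mathcal A;\mathbf r)\ge1-\frac1{\log M}.$$

The main ingredient is a construction that works for every mask.

**Lemma 3.2.** *Let $S\subseteq[M]$, let $m\ge1$ be an integer, and suppose $d\ge1+2M\sum_{j\ge1}m^jc_j(S)$. There is a distribution over binary instances, each with an always-rewarded action, under which every $S$-recall algorithm has expected reward at most $1/(m+1)$ in every round.*

*Proof.* For an order $C$, let
$$N(C)=\{s\in\mathbb Z: u-s\in S\text{ for all }u\in C\},$$
with $N(\emptyset)=\mathbb Z$. Call two orders equivalent if they differ by translation by a multiple of $2M$. For each class $[C]$, create $m^{|C|}$ actions rewarded exactly on $N(C)+2M\mathbb Z$. The empty order gives the always-rewarded action. Give any remaining actions reward zero, and permute the $d$ labels uniformly at random.

Fix a round $t$. Each class rewarded at $t$ has a representative $C$ with $t\in N(C)$. Then $C^+=C\cup t$ is an order with least element $t$, and $N(C^+)=N(C)\cap(t-S)$.

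The set $N(C^+)$ lies in $[t-M,t+M-1]$, and so does $N(C)$ if $C\ne\emptyset$. Translates of this interval by nonzero multiples of $2M$ miss $[t-M,t]$. Hence the actions of $[C^+]$ agree with those of $[C]$ on $t-S$, and are unrewarded at $t$.

There are $m$ times as many actions in $[C^+]$ as in $[C]$. The map $[C]\mapsto[C^+]$ is injective, because equivalent orders with the same least element are equal. So among the actions with any given reward pattern on $t-S$, at most a $1/(m+1)$ fraction is rewarded at $t$.

Conditioned on the rewards on $t-S$, labels with the same pattern are exchangeable. Every label therefore has conditional expected reward at most $1/(m+1)$. Replacing the rewards before round $1$ by zeros only removes information. ∎

It remains to count orders. Orders with few distinct differences, such as arithmetic progressions, need separate treatment.

**Lemma 3.3.** *With probability $1-o(1)$, every order of a $p$-random mask has size less than $\lceil(\log M)^{9/5}\rceil$, and $\sum_jc_j(S)\le D^{1+o(1)}$.*

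*Proof.* See Appendix B.1. ∎

*Proof of Theorem 3.1.* Take $m=\lceil\log M\rceil$. By Lemma 3.3, $m^j=D^{o(1)}$ whenever $c_j(S)>0$. Lemma 3.2 therefore needs at most $D^{1+o(1)}$ actions. Its expected regret is at least $m/(m+1)$, so some instance in its support has at least this regret. ∎

Since the hard distribution does not depend on $\mathcal A$, the bound also holds in expectation for algorithms with internal randomness.

## 4 Stationary Algorithms for Random Masks

**Theorem 4.1 (Upper bound).** *Let $G=\max\{10,\lceil6/\alpha\rceil\}$. With probability $1-o(1)$, a $p$-random mask $S$ has the following property. For every $d\le D^{1-\alpha}$, there is a stationary $S$-recall algorithm $\mathcal A$ such that, for all $T\ge M$ and all $\mathbf r$,*
$$\mathsf{Reg}(\mathcal A;\mathbf r)=O\big(M^{-1/(16G^2)}\big).$$

We first design an algorithm for a single epoch with rounds $1,\dots,M$, and then average over restarts. Set
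$$\epsilon=1/G,\qquad\delta=M^{-\epsilon^2/16},\qquad k=\lfloor(1-\epsilon)\Lambda\rfloor,\qquad\Delta=\log^3M,$$
$$\lambda=\delta^{-2},\quad\gamma=\delta^3,\quad L=\lceil\delta^{-4}\rceil,\quad\eta=\delta^5,\quad R=\delta^{-16},\quad\beta=\delta^{21}.$$
We will often use that $M^{\epsilon}\ge\delta^{-160}$ and that $1/\delta$ exceeds every fixed power of $\log M$. Divide the epoch into $L$ consecutive *blocks*, each of length $\lfloor M/L\rfloor$ or $\lceil M/L\rceil$.

### 4.1 Common views

For $1\le a<M$, let $\xi_a=\mathbf 1[a\in S]$. For $-M<a\le0$, let $\xi_a$ be auxiliary independent Bernoulli($p$) bits. For $K\subseteq[M]$ and $s\in[M]$, define
$$\chi_K(s)=\prod_{u\in K}\frac{\xi_{u-s}}p.$$
When $s<\min K$, this is a rescaled indicator that every round in $K$ sees $s$. For a function on $[M]$, write $\|f\|=M^{-1}\sum_s|f(s)|$.

**Lemma 4.2.** *With probability $1-o(1)$ over $\xi$, both statements below hold.*

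*(a) For every block $B$ and every $K$ with $|K|\le k$, we have $\big||B|^{-1}\sum_{s\in B}\chi_K(s)-1\big|\le\eta$.*

*(b) For every $K$ and every random set $J\subseteq[M]$ of size at most $k$ that is $\eta^3$-spread over $K$, we have $\|\mathbb E\chi_J-\chi_K\|\le34\eta$.*

*Proof.* See Appendix B.2. ∎

In (b), the law of $J$ may depend on $\xi$. With probability $1-o(1)$, the mask admits auxiliary bits for which (a) and (b) hold. We fix such a $\xi$ from now on.

### 4.2 The algorithm

Fix a block $B$. For each action $i$, put
$$F_K(i)=\frac1M\sum_{s<\min B}\chi_K(s)\,r_{s,i}.$$
The learner cannot compute $F_K(i)$ in general. However, a round $t\in B$ can compute $F^t_K(i):=F_{K\cup t}(i)$, because $\chi_{K\cup t}(s)$ vanishes when $s<t$ and $t-s\notin S$.

We treat a pair $(K,i)$ as a specialist that recommends action $i$ with intensity $\chi_K(t)$ in round $t$. Call $K$ *$c$-essential* for $i$ if
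$$F_K(i)-F_{K\setminus u}(i)>c\gamma\qquad\text{for every }u\in K.$$
The empty set is always $c$-essential. Define the weight
$$w(K,i)=\beta^{|K|}e^{\lambda F_K(i)}\,\mathbf 1[K\text{ is 2-essential for }i].$$
Let $w^t$ be given by the same formula with $F^t$ in place of $F$, including in the indicator.

Specialists compete within random pools. For each *level* $g=1,\dots,G-2$, set
$$k_g=\lfloor g\epsilon\Lambda\rfloor,\qquad q_g=M^{(g+1)\epsilon-1},\qquad\theta_1=1,\qquad\theta_{g+1}=\theta_g(R^2M^{-\epsilon})^{k_g}.$$
A *pool* of level $g$ is a pair $\omega=(A,I)$. The set $A$ contains each round with probability $q_g$, and $I$ contains each action with probability $\theta_g$, all independently. We write $\mathbb E_g$ for expectation over this pool.

The pool *contains* $(K,i)$ if $K\subseteq A$ and $i\in I$. Let $\sum^{(j)}$ denote summation over contained pairs with $|K|\le j$, and put
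$$W_j=\sum\nolimits^{(j)}w,\qquad W^t_j=\sum\nolimits^{(j)}w^t,\qquad Z_g(z)=e^{\lambda z-g\Delta}.$$

> **Algorithm 1 (PooledHedge).** In round $t$ of the epoch:
>
> 1. For $z\in[0,3]$, define $X_t(z)\in\mathbb R^d$ by
> $$X_{t,i}(z)=4\sum_{g=1}^{G-2}\mathbb E_g\Bigg[\frac{\mathbf 1[t\in A,\ i\in I]}{q_g}\sum_{K\subseteq A,\ |K|<k_g}\frac{\chi_K(t)\,w^t(K,i)}{Z_g(z)+W^t_{k_g}}\Bigg].$$
> 2. Choose $z_t\in[0,3]$ minimizing $\big|\|X_t(z)\|_1-1\big|$.
> 3. Play $x_t=X_t(z_t)/\|X_t(z_t)\|_1$.

The term with $g=1$ and $K=\emptyset$ makes the last denominator positive. The algorithm reads the rewards only through $F^t$, so it is $S$-recall.

Subsampling the rounds makes the chosen specialists cover the block evenly. Subsampling the actions ensures that large sets $K$ are used only when many actions support them.

We record two estimates. First, the number of pairs with $|K|\le k$ is at most $d(M+1)^k\le e^\Delta/M$. Second, we have $R^2M^{-\epsilon}=M^{-\epsilon(1-2\epsilon)}$ and $\epsilon\sum_gk_g=(1-2\epsilon)(1-\epsilon)\Lambda/2-O(1)$. Since $\alpha\ge6\epsilon$, it follows that
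$$d\,\theta_{G-1}\le D^{1-\alpha-(1-2\epsilon)^2(1-\epsilon)+o(1)}\le D^{-\epsilon+o(1)}\le1/M.\tag{1}$$
This is where the exact value of the threshold enters.

### 4.3 An action can mislead few rounds

Fix a block and an action $i$, which we omit from the notation. For $|K|<k$, say that $t\notin K$ *disturbs* $K$ if
$$|F_{K'\cup t}-F_{K'}|>\gamma/2\quad\text{for some }K'\subseteq K\text{ with }|K\setminus K'|\le1.$$
Call a set $J$ of size at most $k$ *rigid* if each $u\in J$ disturbs $J\setminus u$. Every 1-essential set of size at most $k$ is rigid.

**Lemma 4.3.** *(a) If $|K|<k$, at most $R$ rounds belong to $K$ or disturb $K$.*

*(b) For every $K$ and $j\ge0$, at most $R^j$ rigid sets $J\supseteq K$ have $|J\setminus K|=j$.*

*Proof.* By Lemma 4.2(b), whenever $J$ has size at most $k$ and is $\eta^3$-spread over a set $C$,
$$|\mathbb EF_J-F_C|\le34\eta<\gamma/4.\tag{2}$$

(a) Fix $K'$ and a sign. Suppose at least $\eta^{-3}$ rounds $t$ witness a disturbance with this $K'$ and this sign. For a uniform such $t$, the set $K'\cup t$ is $\eta^3$-spread over $K'$, which contradicts (2). The total is thus at most $k+2k\eta^{-3}\le R$.

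(b) Suppose there are more than $R^j$ such sets. Choose a maximal $C\supseteq K$ contained in more than $R^{j-|C\setminus K|}$ of them. Then $|C\setminus K|<j$. By maximality, a uniform member $J$ containing $C$ is $R^{-1}$-spread over $C$.

For each such $J$, choose $u\in J\setminus C$ and a set $K'$ witnessing that $u$ disturbs $J\setminus u$. The sign of $F_{K'\cup u}-F_{K'}$ and the set $C'=K'\cap C$ together take at most $2k$ values. Condition on the most likely value.

Both $K'$ and $K'\cup u$ are now $(2k/R)$-spread over $C'$, and $2k/R\le\eta^3$. By (2), $|\mathbb E[F_{K'\cup u}-F_{K'}]|<\gamma/2$. But these differences all have the same sign and magnitude above $\gamma/2$, a contradiction. ∎

The next lemma compares the true weights with those seen from $t$. To handle sets near the cutoff in the definition of $w$, put
$$\bar w(K,i)=\beta^{|K|}e^{\lambda F_K(i)}\,\mathbf 1[K\text{ is rigid but not 3-essential for }i],\qquad v=\delta w+2\bar w.$$

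**Lemma 4.4.** *For every block $B$ and every pool:*

*(a) $\sum^{(j)}\bar w\le4\delta^5W_j$, and hence $\sum^{(j)}v\le2\delta W_j$, for $j\le k$;*

*(b) $\sum_{t\in A\cap B}\sum^{(j)}(w-v-w^t)_+\le RW_j$ for $j<k$;*

*(c) $\sum_{t\in A\cap B}\sum^{(j)}(w^t-w-v)_+\le\delta^{-22}W_{j+1}$ for $j<k$.*

*Proof.* It suffices to treat one action.

For (a), let $J$ be rigid but not 3-essential. Repeatedly delete an element whose removal lowers $F$ by at most $3\gamma$. This ends at a 3-essential set $K\subsetneq J$ with $F_K\ge F_J-3k\gamma$. Since $e^{3k\lambda\gamma}\le2$, we get $\bar w(J)\le2\beta^{|J\setminus K|}w(K)$. Lemma 4.3(b) now gives
$$\sum\nolimits^{(j)}\bar w\le2W_j\sum_{a\ge1}(R\beta)^a\le4\delta^5W_j.$$

Next suppose that $t\notin K$ does not disturb $K$. Passing from $F$ to $F^t$ changes $F_K$ by at most $\gamma/2$, and each difference $F_K-F_{K\setminus u}$ by at most $\gamma$. There are three cases.

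- If $K$ is 3-essential, then $|w^t-w|\le(e^{\delta/2}-1)w\le\delta w$.
- If $K$ is not 1-essential, then $w^t=w=0$.
- Otherwise $K$ is rigid, and both weights lie in $[0,2\bar w]$.

In each case $|w^t-w|\le v$. Part (b) now follows from Lemma 4.3(a).

For (c), note that $w^t(K)=0$ when $t\in K$. A positive summand therefore requires that $t$ disturbs $K$ and that $w^t(K)>0$. These conditions make $J=K\cup t\subseteq A$ rigid, so
$$w^t(K)=\beta^{|J|-1}e^{\lambda F_J}\le\beta^{-1}\big(w(J)+\bar w(J)\big).$$
Each $J$ arises at most $k$ times. By (a), the total is at most $2k\beta^{-1}W_{j+1}\le\delta^{-22}W_{j+1}$. ∎

Part (c) expresses the main idea. Any weight that misleads round $t$ is matched by true weight on a specialist with one more element.

### 4.4 A reference learner

We compare Algorithm 1 with a learner that knows the true weights. For a fixed block, let
$$\mu(z)=4\sum_g\mathbb E_g\frac{W_{k_g}}{Z_g(z)+W_{k_g}}.$$
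This function is continuous and strictly decreasing. Every pool of level $1$ has $W_{k_1}\ge1$, so $\mu(0)>1$. Also $F_K\le2$ by Lemma 4.2(a), so $W_{k_g}\le e^{\Delta+2\lambda}$ and $\mu(3)=o(1)$. Hence there is a unique $z^*\in(0,3)$ with $\mu(z^*)=1$. Write $Z_g=Z_g(z^*)$.

For a pool of level $g$, set $\pi_\omega=w/(Z_g+W_{k_g})$ on contained pairs with $|K|\le k_g$, and set it to zero elsewhere. Then $\pi=4\sum_g\mathbb E_g\pi_\omega$ is a probability distribution on pairs. For $t\in B$, the reference learner plays the nonnegative vector $y_t$ with
$$y_{t,i}=\sum_K\pi(K,i)\chi_K(t).$$

**Lemma 4.5.** *In each block, $\sum_{t\in B}\big|\|y_t\|_1-1\big|=O(\delta|B|)$. Over the epoch,*
$$\sum_t\langle y_t,r_t\rangle\ge\max_i\sum_tr_{t,i}-O(\delta M).$$

*Proof.* Draw $(K,i)$ from $\pi$. For nonempty $U$,
$$\Pr[U\subseteq K]\le4\sum_gq_g^{|U|}\le4GM^{-\epsilon|U|}\le\eta^{3|U|}.$$
Since $\|y_t\|_1=\mathbb E\chi_K(t)$, Lemma 4.2(b) bounds the first sum by $34\eta M=O(\delta|B|)$.

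For the second claim, use the potential
$$\Phi=\min_{z\in\mathbb R}\Big[z+\frac4\lambda\sum_g\mathbb E_g\log\Big(1+\frac{W_{k_g}}{Z_g(z)}\Big)\Big].$$
The derivative of the bracket is $1-\mu(z)$, so the minimum is at $z^*$.

Let primes denote quantities after the rewards of block $B$ are added to $F$, and put $H=F'-F$. Lemma 4.2(a) gives $0\le H\le2/L\le\gamma$. A set that newly becomes 2-essential was therefore 1-essential before, and is counted by $\bar w$. Since $\lambda H\le2\delta^2$,
$$w'\le e^{\lambda H}(w+\bar w)\le w+(1+\delta)\lambda Hw+2\bar w.$$
Evaluate the new bracket at the old $z^*$. Using $\log(1+x)\le x$ and Lemma 4.4(a),
$$\Phi'-\Phi\le\frac4\lambda\sum_g\mathbb E_g\frac{W'_{k_g}-W_{k_g}}{Z_g+W_{k_g}}\le(1+\delta)\sum_{K,i}\pi(K,i)H_K(i)+8\delta^7.$$
The last sum equals $M^{-1}\sum_{t\in B}\langle y_t,r_t\rangle$ and is at most $2/L$. So the total increase of $\Phi$ over the epoch is at most $M^{-1}\sum_t\langle y_t,r_t\rangle+O(\delta)$.

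Initially $W_{k_g}\le d\le e^\Delta$, and taking $z=G\Delta/\lambda$ shows $\Phi\le O(\delta)$. At the end, let $F^*=\max_iM^{-1}\sum_tr_{t,i}$. Every pool of level $1$ has $W_{k_1}\ge e^{\lambda F^*}$, so
$$\Phi\ge\min_z\big[z+4(F^*-z)_+\big]=F^*.\qquad∎$$

### 4.5 Tracking the reference learner

Lemma 4.4(c) charges errors to larger sets, so we must control the largest sets in a pool. Say that a pool of level $g$ *overflows* if it contains a pair with
$$|K|\in\{k_g,k_g+1\}\qquad\text{and}\qquad w(K,i)\ge e^{-\Delta}Z_g.$$

**Lemma 4.6.** *In every block and at every level, the probability of overflow is at most $\delta$.*

*Proof.* Suppose not. For some $j\in\{k_g,k_g+1\}$, the pool then contains a member of
$$\mathcal F=\{(K,i):|K|=j,\ w(K,i)\ge e^{-\Delta}Z_g\}$$
with probability at least $\delta/2$. By Lemma 4.3(b), each action occurs in at most $R^j$ members of $\mathcal F$.

If $g=G-2$, then $q_g=M^{-\epsilon}$. The probability is then at most $d\theta_g(RM^{-\epsilon})^j\le d\theta_{G-1}\le1/M$ by (1), a contradiction.

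Now let $g<G-2$. Fix an ordering of $\mathcal F$. Let $\nu$ be the law of the first member contained in the pool, conditioned on there being one. Then for all $U$ and $i_0$,
$$\Pr_\nu[U\subseteq K]\le\frac2\delta q_g^{|U|},\qquad\Pr_\nu[i=i_0]\le\frac2\delta\theta_g(Rq_g)^j.$$
Draw a pool of level $g+1$. Let $Q$ be the $\nu$-mass of the pairs it contains, divided by $\theta_{g+1}q_{g+1}^j$, so that $\mathbb EQ=1$. For independent draws $(K,i),(K',i')$ from $\nu$,
$$\begin{aligned}\mathbb EQ^2&\le\mathbb E\,q_{g+1}^{-|K\cap K'|}+\frac{\Pr[i=i']}{\theta_{g+1}q_{g+1}^j}\\&\le1+\frac2\delta\big((1+M^{-\epsilon})^j-1\big)+\frac2\delta R^{-k_g}=1+o(1).\end{aligned}$$
Here we used $q_{g+1}^{-|K\cap K'|}\le\sum_{U\subseteq K\cap K'}q_{g+1}^{-|U|}$ and $q_g/q_{g+1}=M^{-\epsilon}$.

Thus $Q>0$ with probability $1-o(1)$. On that event $W_{k_{g+1}}\ge e^{-\Delta}Z_g=Z_{g+1}$, because $j\le k_{g+1}$. This gives $\mu(z^*)\ge2-o(1)$, a contradiction. ∎

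**Lemma 4.7.** *In each block, $\sum_{t\in B}\|X_t(z^*)-y_t\|_1=O(\delta|B|)$.*

*Proof.* See Appendix B.3. ∎

*Proof of Theorem 4.1.* Let $\rho_t=\big|\|X_t(z^*)\|_1-1\big|$. Lemmas 4.5 and 4.7 give $\sum_t\rho_t=O(\delta M)$.

By the choice of $z_t$, the mass of $X_t(z_t)$ is within $\rho_t$ of $1$. Every coordinate of $X_t(z)$ decreases with $z$, so
$$\|X_t(z_t)-X_t(z^*)\|_1=\big|\|X_t(z_t)\|_1-\|X_t(z^*)\|_1\big|\le2\rho_t.$$
Normalizing moves the vector by at most another $\rho_t$. Hence $\sum_t\|x_t-y_t\|_1=O(\delta M)$. By Lemma 4.5, Algorithm 1 has total regret $O(\delta M)$ in an epoch.

Finally, apply the AverageRestart construction of Schneider and Vodrahalli. Start a copy of Algorithm 1 at every integer time, and play the average of the $M$ active copies. The resulting algorithm is stationary and $S$-recall. Its total regret against any action is $1/M$ times the sum of the regrets of the copies against that action. Fewer than $T+M\le2T$ copies meet $[T]$, so its per-round regret is $O(\delta)$. ∎

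## 5 Conclusion and Future Work

The logarithmic dependence on $d$ under bounded recall does not survive random holes in the window. A $p$-random mask supports $M^{(1/2+o(1))\log_{1/p}M}$ actions, and the minimax regret jumps from nearly $0$ to nearly $1$ at that point. Several questions remain.

- We have not optimized the exponent in Theorem 4.1. What is the best exponent as a function of $\log d/\log D$?
- Algorithm 1 averages over all pools. Can the threshold be reached in time polynomial in $d$ and $M$?
- How does the threshold move from quasi-polynomial to exponential when $p$ tends to $1$ with $M$?

## A Related Work

### A.1 Bounded recall

Lehrer and Solan (2003) showed that approximate no-regret play is possible with bounded recall. Zapechelnyuk (2008) showed that better-reply dynamics can fail in this setting. Mohri et al. (2026) apply averaged restarts to next-token predictors with bounded context. All of these use a contiguous window. Lemma 3.2 is an indistinguishability argument of the kind that Li and Li (2026) formalize as a finite certificate.

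### A.2 Sources of the techniques

Specialists come from Freund et al. (1997). Passing to a maximal core to obtain a spread family, as in Lemma 4.3, is a standard step in sunflower arguments (Alweiss et al., 2021). The proof of Lemma 3.3 follows Green's (2005) strategy of classifying possible cliques by their additive structure, and uses a standard covering by a dissociated set. The reduction to finite samples in Lemma 4.2 is an instance of Maurey's empirical method.

## B Omitted Proofs

Besides Bernstein's inequality, we use two published results.

**Plünnecke–Ruzsa inequality** (Tao and Vu, 2006, Chapter 6). If $C\subset\mathbb Z$ is finite and $|C-C|\le Q|C|$, then the $l$-fold sumset of $C$ has size at most $Q^l|C|$.

**Convex distance inequality** (Talagrand, 1995). Let $\xi$ be a vector of independent bits, and let $\mathcal B$ be a nonempty set of outcomes. Put
$$\operatorname{dist}(\xi,\mathcal B)=\sup_{\phi\ge0,\ \|\phi\|_2\le1}\ \min_{\xi'\in\mathcal B}\sum_{a:\,\xi_a\ne\xi'_a}\phi_a.$$
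Then $\Pr[\mathcal B]\,\Pr[\operatorname{dist}(\xi,\mathcal B)\ge\tau]\le e^{-\tau^2/4}$ for all $\tau\ge0$.

### B.1 Proof of Lemma 3.3

Let $\operatorname{dif}(C)$ be the number of distinct positive differences of $C$. A set $C\subseteq\{0,\dots,M\}$ is an order with probability $p^{\operatorname{dif}(C)}$.

Build $C$ in increasing order, starting from $0$. When $l$ elements are present, at most $l^3$ choices of the next element repeat an existing difference. Every other choice creates $l$ new differences. So for any $\rho\in(0,1)$,
$$\sum_{C\ni0,\ |C|=j}\rho^{\operatorname{dif}(C)}\le\prod_{l=1}^{j-1}(l^3+M\rho^l)\le(2j^3)^j\exp\Big(\frac{\log^2M}{2\log(1/\rho)}\Big).\tag{3}$$
The last step bounds $\sum_{l\ge1}(\log M-l\log(1/\rho))_+$ by the corresponding integral.

Now let $j=\lceil(\log M)^{9/5}\rceil$. By (3) with $\rho=p$ and Markov's inequality, $\sum_{l<j}c_l(S)\le D^{1+o(1)}$ with probability $1-o(1)$. Subsets of orders are orders, so it remains to exclude orders of size exactly $j$ with least element $0$.

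*Many differences.* By (3) with $\rho=\sqrt p$, the expected number of such orders with $\operatorname{dif}(C)\ge j^{7/6}$ is at most
$$p^{j^{7/6}/2}(2j^3)^jD^2.$$
This is $o(1)$, because $j^{7/6}\ge(\log M)^{2.1}$.

*Few differences.* Suppose $\operatorname{dif}(C)<j^{7/6}$, so that $|C-C|\le Qj$ with $Q=3j^{1/6}$. Let $X\subseteq C$ be a maximal set whose subset sums are distinct, and let $l=\lceil\log_2j\rceil$. The Plünnecke–Ruzsa inequality gives
$$\binom{|X|}l\le Q^lj\le(2Q)^l,$$
and hence $|X|\le2Ql$. By maximality, every element of $C$ is a $\{0,\pm1\}$-combination of elements of $X$.

We next find a subset $C'\subseteq C$ of size $\lfloor\sqrt j/2\rfloor$ with $\operatorname{dif}(C')=\Omega(j)$. Start with one element. Suppose the current $C'$ has $a<\sqrt j/2$ elements, so $|C'-C'|\le j/4$. By averaging, some $u\in C$ satisfies $u-v\notin C'-C'$ for at least $3a/4$ elements $v\in C'$. Adding $u$ creates at least $3a/8$ new positive differences. Repeating this step gives the required set.

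Describe $C'$ by listing $X$ and the coefficients of each element. The number of sets $C'$ that can arise is at most
$$\exp\big(O(Ql(\log M+\sqrt j))\big)=e^{o(j)},$$
since $\log M\le j^{5/9}$. Each is an order with probability $p^{\Omega(j)}$. A union bound completes the proof. ∎

### B.2 Proof of Lemma 4.2

**Part (a).** The variables $\chi_K(s)$ and $\chi_K(s')$ share a bit only if $s-s'\in K-K$. A greedy coloring therefore splits $B$ into $k^2$ classes, each consisting of independent variables. These have mean $1$ and lie in $[0,M^{1-\epsilon}]$.

By Bernstein's inequality, a class sum deviates from its mean by more than $\eta|B|/k^2$ with probability at most
$$2\exp\Big(-\frac{\eta^2|B|}{4k^4M^{1-\epsilon}}\Big)=\exp(-M^{\Omega(1)}).$$
There are only $\exp(O(\log^2M))$ choices of block, set and class.

**Part (b).** We first prove the statement for certain finite averages, and then sample from the law of $J$.

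Given $K$ with $|K|\le k$, let $n=\lceil p^{|K|-k}/\eta^2\rceil\le M$. Fix a constant $a_0$ with $M^3(k\eta^3)^{a_0}=o(1)$. Consider tuples $J_1,\dots,J_n\supseteq K$ of sets of size at most $k$, and write $P_l=J_l\setminus K$. Call a tuple *admissible* if
$$\frac1{n^2}\sum_{l,l'}\big(p^{-|P_l\cap P_{l'}|}-1\big)\le9\eta^2,\tag{4}$$
$$|P_l\cap(J_{l'}+b)|<a_0\qquad\text{for all }l\ne l'\text{ and }b\in\mathbb Z.\tag{5}$$
Admissibility does not depend on $\xi$. Put $f=n^{-1}\sum_l\chi_{J_l}$ and $Y=\|\min(f,\chi_K)\|$.

*Step 1: one admissible tuple.* For each $s$,
$$f(s)-\chi_K(s)=\chi_K(s)\Big(\frac1n\sum_l\chi_{P_l}(s)-1\Big).$$
The two factors are independent. The second has mean zero, and its variance is the left side of (4). Hence $\mathbb E\|f-\chi_K\|\le3\eta$.

Let $\phi_a$ be the total contribution to $\|f\|$ of the terms that use the bit $\xi_a$:
$$\phi_a=\frac1{Mn}\sum_l\ \sum_{u\in J_l:\ u-a\in[M]}\chi_{J_l}(u-a).$$
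The product of the terms indexed by $(l,u)$ and $(l',u')$ has expectation $p^{-|(J_l-u)\cap(J_{l'}-u')|}$. By (5), this is at most $p^{-|K|-a_0}$ when $l\ne l'$. When $l=l'$, it is at most $p^{-k}\le np^{-|K|}$. Therefore
$$\mathbb E\sum_a\phi_a^2\le\sigma^2:=\frac{4k^2p^{-|K|-a_0}}M.$$

We have $Y\ge\|\chi_K\|-\|f-\chi_K\|$. By part (a) and Markov's inequality, the event
$$\mathcal G=\Big\{Y\ge1-13\eta,\ \ \sum_a\phi_a^2\le4\sigma^2\Big\}$$
has probability at least $1/3$.

For any two outcomes $\xi,\xi'$,
$$Y(\xi')\ge Y(\xi)-\sum_{a:\,\xi_a\ne\xi'_a}\phi_a(\xi).$$
To see this, fix $s$, and call a nonzero term of $f(s)$ destroyed if one of its bits changes. If $\chi_K(s)$ decreases, all such terms are destroyed. In every case, $\min(f(s),\chi_K(s))$ falls by at most the sum of the destroyed terms.

It follows that every point of $\mathcal G$ has convex distance at least $\eta/(2\sigma)$ from the set $\{Y<1-14\eta\}$. Talagrand's inequality gives
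$$\Pr[Y<1-14\eta]\le3\exp\big(-\Omega(\eta^2Mp^{|K|}/k^2)\big).$$

*Step 2: all admissible tuples.* For a given size of $K$, the logarithm of the number of choices of $K$ and the tuple is
$$O(nk\log M)=O\big(\eta^{-2}M^{1-\epsilon}p^{|K|}k\log M\big).$$
Since $\eta^4M^\epsilon\ge\delta^{-140}$, this is negligible compared with the exponent in Step 1. So with probability $1-o(1)$, part (a) holds and every admissible tuple has $Y\ge1-14\eta$. On this event,
$$\|f-\chi_K\|=\|f\|+\|\chi_K\|-2Y\le30\eta.\tag{6}$$

*Step 3: spread laws.* Fix $\xi$ in this event. Let $J$ be $\eta^3$-spread over $K$, and draw $n$ independent copies. For $l\ne l'$,
$$\mathbb E\,p^{-|P_l\cap P_{l'}|}=\mathbb E\sum_{U\subseteq P_l\cap P_{l'}}(p^{-1}-1)^{|U|}\le(1+\eta^3/p)^k\le1+\eta^2.$$
The diagonal terms contribute at most $\eta^2$ to (4). So (4) fails with probability at most $2/9$. By spreadness, (5) fails with probability at most $2Mn^2(k\eta^3)^{a_0}=o(1)$.

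Let $\psi$ be the sign of $\mathbb E\chi_J-\chi_K$. By part (a), $M^{-1}\sum_s\psi(s)\chi_J(s)$ lies in $[-2,2]$. Chebyshev's inequality gives
$$\Big|\frac1M\sum_s\psi(s)\big(f(s)-\mathbb E\chi_J(s)\big)\Big|\le\frac4{\sqrt n}\le4\eta$$
with probability at least $3/4$. Some admissible tuple therefore satisfies this bound. Combining it with (6) gives $\|\mathbb E\chi_J-\chi_K\|\le34\eta$. ∎

### B.3 Proof of Lemma 4.7

Let $\sigma_{t,i}$ be the sign of $X_{t,i}(z^*)-y_{t,i}$. These signs do not depend on the pool. Fix a level $g$, and abbreviate $\kappa=k_g$, $q=q_g$ and $h=|B|$.

On contained pairs, define
$$a^t(K,i)=\frac{\mathbf 1[|K|<\kappa]\,w^t(K,i)}{Z_g+W^t_\kappa},$$
and set $a^t=0$ elsewhere. Both $a^t$ and $\pi_\omega$ have total mass at most $1$. By the definitions of $X_t$ and $y_t$,
$$\frac1h\sum_{t\in B}\|X_t(z^*)-y_t\|_1=4\sum_g\mathbb E_g\Xi,$$
where
$$\Xi=\frac1h\sum_{t\in B}\sum_{K,i}\sigma_{t,i}\,\chi_K(t)\Big(\frac{\mathbf 1[t\in A]}q\,a^t(K,i)-\pi_\omega(K,i)\Big).$$
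It suffices to show $\mathbb E_g\Xi\le O(\delta)$.

**Typical pools.** For $|K|\le\kappa$, the choice of $q$ gives
$$\frac{\chi_K(t)}{qh}\le2LM^{-\epsilon}\le\delta^{100}.\tag{7}$$
Call $A$ *typical* if, for all $|K|\le\kappa$ and all $i$,
$$\frac1{qh}\sum_{t\in A\cap B}\chi_K(t)\le2,\qquad\Big|\frac1h\sum_{t\in B}\sigma_{t,i}\,\chi_K(t)\Big(\frac{\mathbf 1[t\in A]}q-1\Big)\Big|\le\delta.$$
By (7) and Lemma 4.2(a), each sum has independent terms of magnitude at most $\delta^{100}$ and total variance at most $2\delta^{100}$. Bernstein's inequality and a union bound over at most $e^\Delta$ pairs show that $A$ is atypical with probability $\exp(-M^{\Omega(1)})$. Since $|\Xi|\le2M^2$ always, atypical pools contribute $o(\delta)$.

For a nonnegative function $f^t(K,i)$, write
$$\Gamma[f]=\frac1{qh}\sum_{t\in A\cap B}\sum\nolimits^{(\kappa)}\chi_K(t)f^t(K,i).$$
For typical $A$, we have $\Xi\le\delta+\Gamma[|a^t-\pi_\omega|]$. We also have two general bounds:
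$$\Gamma[f]\le2\sum\nolimits^{(\kappa)}f\ \text{ if $f$ does not depend on }t,\qquad\Gamma[f]\le\delta^{100}\sum_{t\in A\cap B}\sum\nolimits^{(\kappa)}f^t\ \text{ always}.\tag{8}$$
Put $V=Z_g+W_\kappa$.

**A bound for every typical pool.** By Lemma 4.4(a) and (b), all but $R/\delta$ rounds of $A\cap B$ satisfy $Z_g+W_\kappa^t\ge(1-3\delta)V\ge V/2$. In these rounds,
$$a^t\le\frac2V\Big(w+v+\mathbf 1[|K|<\kappa]\,(w^t-w-v)_+\Big).$$
Apply the first bound of (8) to $w+v$. Apply the second to the last term, using Lemma 4.4(c) with $j=\kappa-1$. The exceptional rounds contribute at most $\delta^{100}R/\delta$. Hence $\Gamma[a^t]=O(1)$. Since $\Gamma[\pi_\omega]\le2$, we get $\Xi\le O(1)$.

**Typical pools that do not overflow.** There are at most $e^\Delta/M$ pairs, so in this case
$$W_{\kappa+1}-W_{\kappa-1}\le Z_g/M.$$
Let $b^t=(|w^t-w|-v)_+$. Lemma 4.4(b) and (c) with $j=\kappa$ give
$$\sum_{t\in A\cap B}\sum\nolimits^{(\kappa)}b^t\le3\delta^{-22}V.$$
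Together with Lemma 4.4(a), this shows that all but $3\delta^{-23}$ rounds of $A\cap B$ satisfy $|W^t_\kappa-W_\kappa|\le3\delta V$. In these rounds,
$$|a^t-\pi_\omega|\le\frac{O(1)}V\Big(\delta w+v+\mathbf 1[|K|=\kappa]\,w+b^t\Big).$$
By (8), the first three terms contribute $O(\delta)$ to $\Gamma$, and the last contributes $O(\delta^{78})$. The exceptional rounds contribute $O(\delta^{77})$. Thus $\Xi\le O(\delta)$.

By Lemma 4.6, overflow has probability at most $\delta$. Combining the cases gives $\mathbb E_g\Xi\le O(\delta)$. ∎
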